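# SpecRed: Dimensionality Reduction that preserves every cut and every bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask whether a reduction to $d$ dimensions can preserve the average distances between all groups of points more accurately than it preserves individual distances. Individual distances are measured by *Stress*, whose worst-case value is of order $1/\sqrt d$. We give a deterministic algorithm, *SpecRed*, whose error on groups is of order $1/d$. It maps any finite Euclidean data set to $O(1/\varepsilon)$ dimensions while preserving every cut of the complete distance graph, and its whole Laplacian, within a factor $1\pm\varepsilon$. With $O(1/\varepsilon)$ more dimensions, it also preserves the $n\times n$ Gaussian kernel matrix up to $\varepsilon n$ in operator norm, at all bandwidths simultaneously. The dimension does not depend on $n$, and we prove that it is optimal up to a constant. No linear map attains these bounds, which rules out PCA, random maps and DiffRed.

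## 1 Introduction

High-dimensional data is usually reduced before it is clustered, visualized or passed to a kernel method. Many of these tasks depend on sums of distances or similarities over groups of points. The groups are not known when the reduction is made.

Shukla, Gupta and Dutta [1] judge a reduction by two metrics. *M1* is the error in one global average, and *Stress* is the root mean square error of the individual distances. Their algorithm, DiffRed, keeps $k_1$ principal components, which explain a fraction $p$ of the variance. It sends the residual matrix $A^*$ through $k_2$ Gaussian directions. They obtain

$$\text{M1}=O\Big(\frac{1-p}{\sqrt{k_2\,\rho(A^*)}}\Big),\qquad \text{Stress}=O\Big(\sqrt{\frac{1-p}{k_2}}\Big),$$

where $\rho$ is the stable rank. Since $\rho(A^*)\ge(1-p)(k_1+1)$, an even split of $d=k_1+k_2$ makes the first bound $O(\sqrt{1-p}/d)$. The second has order $1/\sqrt d$, and no embedding has a better worst-case rate [3, 4]. This gap raises a question:

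> Can the averages over *all* groups of points be preserved at once at the fast rate of *M1*, or only at the slow rate of *Stress*?

We prove that the fast rate is attainable. Like DiffRed, our algorithm keeps a subspace exactly and compresses the residual. It chooses the subspace so that, in aggregate, the residuals behave as though they were mutually orthogonal. Their directions can then be discarded, and each residual is placed, with its length intact, on one of a few new axes.

Our contributions are the following:

- We give a polynomial-time embedding that preserves all cuts within $1\pm O(1/d)$. It also has zero *M1* and satisfies a *Stress* bound of the same form as DiffRed's (Theorem 2).
- We show that one embedding can, in addition, preserve all Gaussian kernel matrices and their mixtures up to $O(n/d)$ in operator norm (Theorem 4).
- We prove matching lower bounds for arbitrary embeddings and stronger ones for linear maps (Theorems 5 and 6).

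| Worst-case error in $d$ dimensions | Best embedding | Best linear map |
|---|---|---|
| *Stress* (known [3, 4]) | $\Theta(1/\sqrt d)$ | $\Theta(1/\sqrt d)$ |
| Spectral *Stress* | $\Theta(1/d)$ | $\Omega(1/\sqrt d)$ |
| Cut and Laplacian distortion | $\Theta(1/d)$ | $>1/2$ |
| Kernel distortion | $\Theta(1/d)$ | $\Omega(1/\sqrt d)$ |

## 2 Related Work

The Johnson–Lindenstrauss lemma [6] preserves all distances, and hence all cuts, within $1\pm\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. For individual distances this is optimal over a wide range of parameters [7]; see [8] for the sharp form. Bartal, Fandina and Neiman [3] and Bartal, Fandina and Larsen [4] showed that *Stress* and related average measures need $\Theta(\varepsilon^{-2})$ dimensions. PCA and random maps were combined in ADAGIO [2] and DiffRed [1]. The same combination underlies the fast rate of the trace estimator Hutch++ [5].

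Lammersen, Sidiropoulos and Sohler [9] showed that random maps preserve Euclidean Max-Cut in $\mathrm{poly}(1/\varepsilon)$ dimensions; see also [10]. There the error on a cut is additive, a fraction of the total weight. To our knowledge, relative error on every cut was not known in any dimension independent of $n$, and additive error was not known in $o(\varepsilon^{-2})$ dimensions. Our Laplacian guarantee is the one used in spectral sparsification [11].

The closest technique is that of Sohler and Woodruff [13], which extends [12]. They enlarge a subspace until the sum of the residual lengths stops falling, and they store each length in one extra coordinate. With $O(k/\varepsilon^2)$ dimensions, this preserves the sum of distances to any $k$-dimensional shape. We use the same potential and also store lengths, but we must control distances between the data points themselves. Our greedy arguments are energy increments in the style of Frieze and Kannan [14].

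Nyström approximation [15] and random features [16] replace a kernel by inner products of feature vectors for one chosen bandwidth. Here the same kernel is evaluated on the reduced points, and the bandwidth may be chosen afterwards. We use Schoenberg's representation of radial kernels [18]. We also split a kernel into a linear term and a remainder, as El Karoui [17] does for random data.

## 3 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. PSD means positive semidefinite.

**Definition 1 (Data and Embedding).** The data matrix $A\neq0$ has rows $x_1,\dots,x_n\in\mathbb R^D$ with $\sum_i x_i=0$. Repeated rows are allowed. Its distance matrix is $\Delta_{ij}=\|x_i-x_j\|$. An embedding is any matrix $\tilde A$ with rows $\tilde x_1,\dots,\tilde x_n\in\mathbb R^d$. A tilde marks a quantity computed from $\tilde A$.

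**Definition 2 (*M1*, *Stress* and Spectral *Stress*).**

$$\Lambda_{M1}=\Big|1-\frac{\|\tilde A\|_F^2}{\|A\|_F^2}\Big|,\qquad \Lambda_S=\frac{\|\tilde\Delta-\Delta\|_F}{\|\Delta\|_F},\qquad \Lambda_{op}=\frac{\|\tilde\Delta-\Delta\|}{\|\Delta\|_F}.$$

The first two are the metrics of [1]. The third controls all group averages, because the mean distance between groups $I$ and $J$ changes by at most $\|\tilde\Delta-\Delta\|/\sqrt{|I||J|}$.

**Definition 3 (Cut and Laplacian Distortion).** Let $\mathrm{cut}(I)=\sum_{i\in I,\,j\notin I}\Delta_{ij}$. The cut distortion $\Lambda_C$ is the least $\varepsilon$ such that $|\widetilde{\mathrm{cut}}(I)-\mathrm{cut}(I)|\le\varepsilon\,\mathrm{cut}(I)$ for all $I$.

For a symmetric matrix $B$, put $\mathcal L(B)=\mathrm{diag}(B\mathbf 1)-B$, and let $L=\mathcal L(\Delta)$. The Laplacian distortion $\Lambda_L$ is the least $\varepsilon$ such that $(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L$. Testing on indicator vectors gives $\Lambda_C\le\Lambda_L$.

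**Definition 4 (Kernel Distortion).** With $(K_t)_{ij}=\exp(-t\Delta_{ij}^2)$, let

$$\Lambda_K=\sup_{t>0}\ \frac1n\|\tilde K_t-K_t\|.$$

The same bound then holds for every probability mixture of Gaussian kernels. By [18], these mixtures are exactly the continuous radial kernels with unit diagonal that are positive definite in every dimension. They include the Laplace, Matérn and Student kernels.

## 4 *SpecRed* Algorithm and Its Analysis

Given a subspace $S$, write $x_i=z_i+y_i$ with $z_i\in S$ and $y_i\perp S$. Let $r_i=\|y_i\|$ and $u_i=y_i/r_i$, with $u_i=0$ if $r_i=0$. For all $i,j$, including $i=j$, define

$$(\Delta_S)_{ij}=\sqrt{\|z_i-z_j\|^2+r_i^2+r_j^2}=\sqrt{\Delta_{ij}^2+2\langle y_i,y_j\rangle}.$$

Off the diagonal, these are the distances we would see if the residuals were mutually orthogonal. Let $(K_{t,S})_{ij}=\exp(-t(\Delta_S)_{ij}^2)$, and put

$$N(S)=\Delta_S-\Delta,\qquad Q_t(S)=K_t-K_{t,S},\qquad C(S)=\sum_i r_i\,u_iu_i^\top .$$

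> **Algorithm 1: *SpecRed***
>
> **Input:** $A$, a starting subspace $S_0$ (possibly $\{0\}$), and an integer $1\le k\le n$.
>
> Set $S\leftarrow S_0$ and $\mu\leftarrow\frac1n\sum_i\mathrm{dist}(x_i,S_0)$. Update $z_i,y_i,r_i$ whenever $S$ grows.
>
> 1. While $\|C(S)\|>2n\mu/k$, add a top eigenvector of $C(S)$ to $S$.
> 2. While some $i$ has $(N(S)\mathbf 1)_i^2>4n^2\mu r_i/k^2$, add $y_i$ to $S$.
> 3. Sort the points so that $r_1\ge\dots\ge r_n$. Put point $i$ in bucket $b(i)\in\{1,\dots,k\}$, where $b(i)\equiv i \pmod k$.
>
> **Return** $\tilde x_i=(z_i,\ r_i\,\mathbf e_{b(i)})\in S\oplus\mathbb R^k$.

Step 1 makes $\Delta_S$ close to $\Delta$ in operator norm. Step 2 makes their row sums close, which is needed for cuts with few points on one side. Step 3 realizes $\Delta_S$ exactly on all pairs in different buckets.

Lemma 1 states the positivity behind all three steps, and Theorem 2 analyzes the algorithm. Lemma 3 draws a consequence for visualization, and Theorem 4 treats kernels.

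We use three standard facts. For PSD matrices $P$ and $P'$, Schur's theorem [19, Chapter 5] states that $P\circ P'$ is PSD and

$$\|P\circ P'\|\le\|P\|\max_iP'_{ii}.\tag{1}$$

Such matrices also satisfy $\|P-P'\|\le\max\{\|P\|,\|P'\|\}$. Finally, for $\delta\ge0$,

$$\delta=\int_0^\infty(1-e^{-t\delta^2})\,d\nu(t),\qquad d\nu(t)=\frac{dt}{2\sqrt\pi\,t^{3/2}}.\tag{2}$$

Since $K_t$ is PSD, (2) implies that $v^\top\Delta v\le0$ whenever $v\perp\mathbf 1$.

**Lemma 1 (Positivity).** For any points, centered or not, and any subspaces $S\subseteq S'$,

$$0\preceq Q_t(S')\preceq Q_t(S),\qquad 0\preceq N(S')\preceq N(S),\qquad \|N(S)\|\le\sqrt2\,\|C(S)\|.$$

The proof is in the supplementary material. If $A^\circ$ has rows $\sqrt{r_i}\,u_i$, then $\|C(S)\|=\sum_ir_i/\rho(A^\circ)$, where $\rho(A^\circ)=\|A^\circ\|_F^2/\|A^\circ\|^2$. So the error is governed by the stable rank of the residual, as in [1], once its rows have been rescaled.

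**Theorem 2 (Cut and Spectral *Stress* Bound).** Suppose that $S_0$ contains the first $k_0\ge0$ principal directions, and that these explain a fraction $p$ of the variance. Then *SpecRed* returns an embedding of dimension at most $\dim S_0+3k$ with

$$\Lambda_C\le\Lambda_L\le\frac{12}{k},\qquad \Lambda_{op}\le\frac{3\sqrt{1-p}}{k},\qquad \Lambda_S\le\sqrt{\frac{5(1-p)}{k}},\qquad \Lambda_{M1}=0.$$

In particular, $3\lceil12/\varepsilon\rceil$ dimensions suffice to preserve every cut within $1\pm\varepsilon$. (If $\lceil 12/\varepsilon\rceil>n$, the data embeds isometrically.)

**Proof.** *Step 1.* Adding a unit vector $w\perp S$ replaces $r_i$ by

$$r_i\sqrt{1-\langle u_i,w\rangle^2}\le r_i-\tfrac12r_i\langle u_i,w\rangle^2 .$$

Each iteration therefore lowers $\sum_ir_i$ by at least $\|C(S)\|/2>n\mu/k$. The sum starts at $n\mu$, so there are at most $k$ iterations. When they end, Lemma 1 and the inequality $r_i\le\|C(S)\|$ give

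$$\|N(S)\|\le\frac{2\sqrt2\,n\mu}{k},\qquad \max_ir_i\le\frac{2n\mu}{k}.\tag{3}$$

Both bounds persist as $S$ grows, the first by Lemma 1.

*Step 2.* Row $i$ of $N(S)$ vanishes when $y_i=0$. So an index $i$ that triggers the loop has $r_i>0$. Let $S'=S+\mathrm{span}(y_i)$ and $P=N(S)-N(S')\succeq0$. Row $i$ of $N(S')$ vanishes, so $P$ and $N(S)$ have the same $i$th row. In particular, $P_{ii}=\sqrt2\,r_i$. The Cauchy–Schwarz inequality for $P$ gives

$$\mathbf 1^\top P\mathbf 1\ge\frac{(P\mathbf 1)_i^2}{P_{ii}}>\frac{2\sqrt2\,n^2\mu}{k^2}.$$

The nonnegative quantity $\mathbf 1^\top N(S)\mathbf 1$ falls by $\mathbf 1^\top P\mathbf 1$. By (3), it starts at no more than $2\sqrt2\,n^2\mu/k$. There are again at most $k$ iterations, which proves the dimension bound.

From now on, $S$ is the final subspace and $N=N(S)$. For every $i$,

$$|(N\mathbf 1)_i|\le\frac{2n}{k}\sqrt{\mu r_i}.\tag{4}$$

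*Step 3.* Let $\tilde N=\Delta_S-\tilde\Delta$, so that

$$\tilde\Delta-\Delta=N-\tilde N.$$

Relative to $S\oplus\{0\}$, the embedded points have the same $z_i$ and $r_i$ as the original points. Applying Lemma 1 to them shows that $\tilde N\succeq0$.

If $i$ and $j$ lie in different buckets, then $\tilde N_{ij}=0$. If they lie in the same bucket, put $h=\|z_i-z_j\|$. Then

$$\begin{aligned}0\le\tilde N_{ij}&=\sqrt{h^2+r_i^2+r_j^2}-\sqrt{h^2+(r_i-r_j)^2}\\&\le\sqrt{r_i^2+r_j^2}-|r_i-r_j|\ \le\ \sqrt2\min\{r_i,r_j\}.\end{aligned}\tag{5}$$

The last step uses $\sqrt{a^2+b^2}\le b+(\sqrt2-1)a$ for $0\le a\le b$.

For $i>k$, sorting gives $r_i\le(r_{i-k+1}+\dots+r_i)/k$. These windows of indices are disjoint as $i$ ranges over one bucket. By (3), the lengths in a bucket therefore sum to at most $r_1+n\mu/k\le3n\mu/k$. Bounding the norm by the largest row sum, we obtain

$$\|\tilde N\|\le3\sqrt2\,n\mu/k.\tag{6}$$

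*The Stress bounds.* The matrices $N$ and $\tilde N$ are PSD, and each has trace $\sqrt2\sum_ir_i\le\sqrt2\,n\mu$. From (3) and (6),

$$\|\tilde\Delta-\Delta\|\le\frac{3\sqrt2\,n\mu}{k},\qquad \|\tilde\Delta-\Delta\|_F^2\le\|N\|\operatorname{Tr}N+\|\tilde N\|\operatorname{Tr}\tilde N\le\frac{10\,n^2\mu^2}{k}.$$

Centering gives $\|\Delta\|_F^2=2n\|A\|_F^2$, and Cauchy–Schwarz gives $n\mu^2\le(1-p)\|A\|_F^2$. Hence $2n^2\mu^2\le(1-p)\|\Delta\|_F^2$, and the bounds on $\Lambda_{op}$ and $\Lambda_S$ follow. Also $\|\tilde x_i\|=\|x_i\|$, so $\Lambda_{M1}=0$.

*The Laplacian bound.* Let $W=\mathrm{diag}(\Delta\mathbf 1)$. Centering and the triangle inequality give, for every $i$,

$$nr_i\le n\|x_i\|\le W_{ii},\qquad n\mu\le\sum_j\|x_j\|\le W_{ii}+n\|x_i\|\le2W_{ii}.$$

We now bound the three terms of

$$\tilde L-L=\mathrm{diag}(N\mathbf 1)-N-\mathcal L(\tilde N).$$

By (4), $|(N\mathbf 1)_i|\le(2\sqrt2/k)W_{ii}$. By (3), $0\preceq N\preceq(4\sqrt2/k)W$. Each point shares its bucket with at most $n/k$ others, so (5) gives

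$$0\le v^\top\mathcal L(\tilde N)v=\sum_{i<j}\tilde N_{ij}(v_i-v_j)^2\le2\sum_iv_i^2\sum_{j\ne i}\tilde N_{ij}\le\frac{2\sqrt2}{k}\,v^\top Wv.$$

Altogether, for every $v$,

$$|v^\top(\tilde L-L)v|\le\frac{8\sqrt2}{k}\,v^\top Wv.\tag{7}$$

Adding a multiple of $\mathbf 1$ to $v$ changes neither Laplacian form, so we may assume that $v^\top\Delta\mathbf 1=0$. Choose $c$ with $v-c\mathbf 1\perp\mathbf 1$. Then

$$0\ge(v-c\mathbf 1)^\top\Delta(v-c\mathbf 1)=v^\top\Delta v+c^2\,\mathbf 1^\top\Delta\mathbf 1\ge v^\top\Delta v.$$

Thus $v^\top Wv\le v^\top Lv$, and (7) gives $\Lambda_L\le8\sqrt2/k<12/k$. ∎

The supplement of [1] uses DiffRed as a first stage before visualization. The next lemma bounds what such a stage loses when it preserves cuts. For a configuration $Y$ of $n$ points with distance matrix $\Delta_Y\ne0$, let

$$s(A,Y)=\min_{\alpha\ge0}\ \|\Delta-\alpha\Delta_Y\|_F/\|\Delta\|_F$$

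be its *Stress* at the best scale.

**Lemma 3 (Cuts Control *Stress*).** If $\Lambda_C\le\varepsilon<1$, then $\Lambda_S^2\le2\varepsilon$. Moreover, for every such $Y$ in every dimension,

$$|s(A,Y)^2-s(\tilde A,Y)^2|\le4\varepsilon.$$

So a plot that has optimal *Stress* for the output of *SpecRed* has squared *Stress* within $O(1/k)$ of optimal for the original data.

**Theorem 4 (Kernel Bound).** For every $A$ and $1\le k\le n$, there is a subspace $S_K$ of dimension at most $k$ such that *SpecRed*, started from any $S_0\supseteq S_K$, has

$$\Lambda_K\le4/k.$$

In particular, one embedding of dimension at most $k_0+4k$ satisfies this bound and all the bounds of Theorem 2.

There is no dependence on the number of scales in the data. The proof, given in the supplementary material, treats the bandwidths from narrowest to widest. In that order, a single bounded potential pays for all of them.

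**Complexity Analysis.** Algorithm 1 needs the Gram matrix, $O(k)$ eigenvector computations on $n\times n$ matrices, and $O(kn^2)$ further arithmetic operations. Theorem 4 uses compactness to cover every $t$. For distinct points, Section C gives a construction with $5/k$ in place of $4/k$, in time polynomial in $n$, $D$ and the logarithm of the aspect ratio.

## 5 Lower Bounds

Both results below are proved in the supplementary material. In them, $c>0$ is an absolute constant.

**Theorem 5 (Arbitrary Embeddings).** Let $A$ be the regular simplex with $n\ge16d$ vertices. For every embedding of $A$ in $\mathbb R^d$, each of $\Lambda_C$, $\Lambda_L$, $\Lambda_{op}$ and $\Lambda_K$ is at least $c/d$.

**Theorem 6 (Linear Maps).** For every $d$:

(a) There is a data set on which every linear map into $\mathbb R^d$ has $\Lambda_{op}\ge c/\sqrt d$ and $\Lambda_K\ge c/\sqrt d$.

(b) There is a data set in $\mathbb R^{d+1}$ on which every linear map into $\mathbb R^d$ has $\Lambda_C>1/2$.

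**Discussion.** The maps in Theorem 6 may depend on the data. The theorem therefore covers DiffRed with any $k_1$, $k_2$ and any number of Monte Carlo iterations.

The nonlinearity of *SpecRed* has a cost. Two very close points may be placed in different buckets, so the method gives no guarantee for nearest-neighbor search. Our results are worst-case bounds, and we report no experiments.

## 6 Conclusion

We have shown that $\Theta(1/\varepsilon)$ dimensions are necessary and sufficient to preserve all cuts, the distance Laplacian and all Gaussian kernel matrices to accuracy $\varepsilon$. Averages over all groups can thus be kept at the rate that DiffRed achieves for *M1*, although *Stress* $\varepsilon$ requires order $1/\varepsilon^2$ dimensions. We leave open whether the same dimension preserves every individual row sum of $K_t$ at all bandwidths at once, and whether the embedding can be computed in nearly linear time.

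---

# Supplementary Material

## A Proof of Theorem 4

Define the potential

$$\Phi_t(S)=\frac1n\sum_j\exp\big(-t\,\mathrm{dist}(x_j,S)^2\big)\in[0,1].$$

A large kernel error always supplies one direction that raises this potential.

**Lemma 7.** If $Q_t(S)\ne0$, there is a unit vector $w\perp S$ with

$$\Phi_t(S+\mathrm{span}(w))-\Phi_t(S)\ge\frac{\|Q_t(S)\|}{4n}.$$

It can be chosen among the nonzero $u_i$ and a top eigenvector $w_0$ of $\sum_je^{-2tr_j^2}y_jy_j^\top$.

**Proof.** Rescale the data so that $t=1$. Adding $w$ increases $n\Phi_1$ by

$$g(w)=\sum_je^{-r_j^2}\big(e^{\langle y_j,w\rangle^2}-1\big).$$

Let $g^*$ be the largest value of $g$ among the listed candidates.

We have $Q_1(S)=Z\circ(B+B')$, where $Z_{ij}=e^{-\|z_i-z_j\|^2}$ and

$$B_{ij}=2e^{-r_i^2-r_j^2}\langle y_i,y_j\rangle,\qquad B'_{ij}=e^{-r_i^2-r_j^2}\big(e^{2\langle y_i,y_j\rangle}-1-2\langle y_i,y_j\rangle\big).$$

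All three matrices are PSD, by the exponential series and Schur's theorem. Since $Z$ has unit diagonal, (1) gives $\|Q_1(S)\|\le\|B\|+\|B'\|$.

The matrix $B$ is a Gram matrix, so

$$\|B\|=2\sum_je^{-2r_j^2}\langle y_j,w_0\rangle^2\le2g(w_0)\le2g^*.$$

For $B'$, we use the following chain, valid for all real $a$ and $b$:

$$\begin{aligned}0\le e^{2ab}-1-2ab&\le e^{2ab}+e^{-2ab}-2=4\sinh^2(ab)\\&\le4\sinh(a^2)\sinh(b^2)\le2e^{a^2}(e^{b^2}-1).\end{aligned}$$

The inequality $\sinh^2(ab)\le\sinh(a^2)\sinh(b^2)$ is Cauchy–Schwarz applied to the power series. Taking $a=r_i$ and $b=\langle y_j,u_i\rangle$ gives

$$0\le B'_{ij}\le2e^{-r_j^2}\big(e^{\langle y_j,u_i\rangle^2}-1\big).$$

Every row of $B'$ thus sums to at most $2g^*$. Hence $\|B'\|\le2g^*$ and $\|Q_1(S)\|\le4g^*$. ∎

**Proof of Theorem 4.** First fix a finite set $T\subset(0,\infty)$. Start from $S=\{0\}$ and visit the values $t\in T$ in decreasing order. At each $t$, while $\|Q_t(S)\|>4n/k$, add the direction given by Lemma 7.

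Each addition raises $\Phi_t(S)$ by more than $1/k$. Passing to a smaller $t$ cannot lower $\Phi_t(S)$. Since the potential stays in $[0,1]$, the entire run makes at most $k$ additions. By Lemma 1, later additions do not increase the error at values already visited. The final subspace therefore has $\|Q_t(S)\|\le4n/k$ for all $t\in T$.

We now pass to all $t$. If $k\ge D$, take $S_K=\mathbb R^D$. Otherwise, let $\mathcal F_t$ be the set of $k$-dimensional subspaces with $\|Q_t(S)\|\le4n/k$. It is closed in the compact Grassmannian. Any finitely many of the $\mathcal F_t$ have a common member: take the subspace built above and enlarge it to dimension $k$, using Lemma 1. Hence some $S_K$ belongs to every $\mathcal F_t$.

Let $S\supseteq S_K$ be the final subspace of *SpecRed*. For every $t$,

$$K_t-\tilde K_t=Q_t(S)-\tilde Q_t,\qquad\text{where }\tilde Q_t=\tilde K_t-K_{t,S}.$$

By Lemma 1, both terms are PSD and $\|Q_t(S)\|\le4n/k$. The matrix $\tilde Q_t$ vanishes between different buckets and has entries in $[0,1]$. So $\|\tilde Q_t\|\le\lceil n/k\rceil\le2n/k$, and $\|K_t-\tilde K_t\|\le4n/k$. ∎

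## B Other proofs

**Proof of Lemma 1.** We have

$$(K_{t,S})_{ij}=e^{-t\|x_i\|^2}e^{-t\|x_j\|^2}e^{2t\langle z_i,z_j\rangle}.$$

This matrix is PSD, by the exponential series and Schur's theorem. Write the projection of $x_i$ onto $S'$ as $z_i+h_i$, where $h_i\perp S$. For the same reason,

$$K_{t,S'}-K_{t,S}=K_{t,S}\circ\big(e^{2t\langle h_i,h_j\rangle}-1\big)_{ij}\succeq0.$$

Since $K_t=K_{t,\mathbb R^D}$, this proves the claim about $Q_t$. By (2), $N(S)=\int Q_t(S)\,d\nu(t)$, which proves the claim about $N$.

For the norm bound, discard the indices with $r_i=0$, whose rows in $N(S)$ vanish. Let $P_{ij}=\sqrt{r_ir_j}\,\langle u_i,u_j\rangle$. This is a Gram matrix with $\|P\|=\|C(S)\|$. We have $Q_t(S)=P\circ M_t$, where

$$(M_t)_{ij}=\frac{(K_{t,S})_{ij}}{\sqrt{r_ir_j}}\sum_{m\ge1}\frac{(2t\,r_ir_j)^m}{m!}\langle u_i,u_j\rangle^{m-1}.$$

The matrix $M_t$ is PSD, with diagonal entries $(1-e^{-2tr_i^2})/r_i$. By (2), each of these integrates to $\sqrt2$. The off-diagonal entries are also integrable, since $2|(M_t)_{ij}|\le (M_t)_{ii}+(M_t)_{jj}$. Thus $M=\int M_t\,d\nu(t)$ is PSD with constant diagonal $\sqrt2$. Applying (1) to $N(S)=P\circ M$ finishes the proof. ∎

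**Proof of Lemma 3.** For a standard Gaussian vector $g$,

$$\|a-b\|=\sqrt{\pi/2}\ \mathbb E\int_{\mathbb R}\mathbf 1\{\tau\text{ lies between }\langle g,a\rangle\text{ and }\langle g,b\rangle\}\,d\tau.$$

This is the classical fact that a Euclidean distance matrix is a nonnegative combination of cuts. It implies that, for every configuration $Y$,

$$(1-\varepsilon)\langle\Delta,\Delta_Y\rangle\le\langle\tilde\Delta,\Delta_Y\rangle\le(1+\varepsilon)\langle\Delta,\Delta_Y\rangle.\tag{8}$$

Normalize $\|\Delta\|_F=1$ and put $\xi=\langle\Delta,\tilde\Delta\rangle$. Taking $Y=A$ and then $Y=\tilde A$ gives

$$1-\varepsilon\le\xi\le1+\varepsilon,\qquad(1-\varepsilon)\xi\le\|\tilde\Delta\|_F^2\le(1+\varepsilon)\xi.$$

Therefore $\Lambda_S^2=1-2\xi+\|\tilde\Delta\|_F^2\le1-(1-\varepsilon)^2\le2\varepsilon$. Also $1-\varepsilon\le\|\tilde\Delta\|_F\le1+\varepsilon$.

The quantity $1-s(A,Y)^2$ is the squared cosine of the angle between $\Delta$ and $\Delta_Y$. By (8) and the bound on $\|\tilde\Delta\|_F$, the smaller of $1-s(A,Y)^2$ and $1-s(\tilde A,Y)^2$ is at least $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2\ge1-4\varepsilon$ times the larger. Both lie in $[0,1]$, so they differ by at most $4\varepsilon$. ∎

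The lower bounds use a truncated form of the known *Stress* lower bound [3, 4]. We prove it by the trace–rank argument of Alon [20].

**Lemma 8.** Let $c_0=1/7200$. Any $m\ge16d$ points in $\mathbb R^d$, with distances $\delta_{ij}$, satisfy

$$\Sigma:=\sum_{i\ne j}\min\{(\delta_{ij}-1)^2,1\}\ge c_0m^2/d.$$

**Proof.** We may assume that $\Sigma\le m^2/2$. Some row of the sum is then at most $m/2$. So there are $b\ge m/2\ge8d$ points within distance 2 of one point, and their mutual distances are at most 4.

Let $F$ be the $b\times b$ matrix $(\delta_{ij}^2-1)$ on these points. For $0\le\delta\le4$ we have $(\delta^2-1)^2\le225\min\{(\delta-1)^2,1\}$. Hence $\|F\|_F^2\le b+225\,\Sigma$.

The centered Gram matrix of the $b$ points is $G=-\frac12HFH$, where $H$ projects onto $\mathbf 1^\perp$. It has rank at most $d$, so

$$\frac{b-\|F\|_F}{2}\le\frac{b^2+\mathbf 1^\top F\mathbf 1}{2b}=\operatorname{Tr}G\le\sqrt d\,\|G\|_F\le\frac{\sqrt d}{2}\|F\|_F.$$

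Thus $\|F\|_F^2\ge b^2/(4d)$, and

$$225\,\Sigma\ge\frac{b^2}{4d}-b\ge\frac{b^2}{8d}\ge\frac{m^2}{32d}.\qquad∎$$

We also need, for $\delta\ge0$,

$$|e^{-\delta^2}-e^{-1}|\ge\tfrac13\min\{|\delta-1|,1\}.\tag{9}$$

For $\delta\le1$, the left side is at least $e^{-1}(1-\delta^2)\ge e^{-1}(1-\delta)$. For $\delta\ge1$, it is increasing and concave, vanishes at $1$, and exceeds $1/3$ at $2$.

**Proof of Theorem 5.** Scale the simplex to have unit edges. Lemma 8 gives $\Lambda_S^2\ge c_0/d$. By Lemma 3, $\Lambda_L\ge\Lambda_C\ge c_0/(2d)$.

A Euclidean distance matrix has trace zero and, by (2), at most one positive eigenvalue. Its nuclear norm $\|\cdot\|_*$ is therefore at most twice its operator norm. For $E=\tilde\Delta-\Delta$, this gives

$$\|E\|_F^2\le\|E\|\,\|E\|_*\le\|E\|\,(4\|\Delta\|+2\|E\|).$$

So $\Lambda_S^2\le\Lambda_{op}(4+2\Lambda_{op})$, and $\Lambda_{op}\ge c_0/(6d)$.

Finally, $K_1$ and $\tilde K_1$ each have nuclear norm $n$. By (9) and Lemma 8,

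$$\frac{c_0n^2}{9d}\le\|\tilde K_1-K_1\|_F^2\le2n\|\tilde K_1-K_1\|\le2n^2\Lambda_K.\qquad∎$$

**Proof of Theorem 6.** Both examples place many points at the origin, a device also used in [4]. Let $\Pi$ be the linear map.

(a) Let $m=16d$ and $q=m(m-1)$. Let $X$ consist of the $q$ unit vectors $(\mathbf e_a-\mathbf e_b)/\sqrt2\in\mathbb R^m$ with $a\ne b$. The data set is $X$ together with $q$ copies of the origin. It is centered, with $n=2q$ and $\|\Delta\|_F=2q$.

Applying Lemma 8 to the $m$ points $\Pi\mathbf e_a/\sqrt2$ gives

$$\sum_{x\in X}\min\{(\|\Pi x\|-1)^2,1\}\ge c_0q/d.$$

Consider the block of $\tilde\Delta-\Delta$ whose rows are indexed by $X$ and whose columns are the copies of the origin. It has $q$ identical columns $(\|\Pi x\|-1)_{x\in X}$, so its norm is at least $q\sqrt{c_0/d}$. Hence $\Lambda_{op}\ge\frac12\sqrt{c_0/d}$. By (9), the same block of $\tilde K_1-K_1$ gives $\Lambda_K\ge\frac16\sqrt{c_0/d}$.

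(b) Let $X=-X$ be a finite set of unit vectors in $\mathbb R^{d+1}$ such that every unit vector is within $0.1$ of $X$. Add $9|X|$ copies of the origin. The mean distance from any $x\in X$ to the data lies in $[1,1.1]$. After applying $\Pi$, it lies in $[\|\Pi x\|,\ \|\Pi x\|+0.1\|\Pi\|]$.

Since $\Pi$ has a nonzero kernel, some $x\in X$ has $\|\Pi x\|\le0.1\|\Pi\|$. Some $x'\in X$ has $\|\Pi x'\|\ge0.9\|\Pi\|$. Suppose that $\Lambda_C\le1/2$. The cut $\{x\}$ gives $0.5\le0.2\|\Pi\|$, and the cut $\{x'\}$ gives $0.9\|\Pi\|\le1.65$. These inequalities are incompatible. ∎

## C Complexity Analysis

We count real arithmetic operations and treat eigenvector computation as a primitive. The matrices $N(S)$ and $Q_t(S)$, and all the values $g(u_i)$, can be computed in $O(n^2)$ operations from $\Delta$ and the Gram matrix of the residuals. Adding a direction changes that Gram matrix by a rank-one update. Each required eigenvector comes from a diagonal rescaling of it. This gives the count stated for Algorithm 1. The finite construction in Section A takes $O(k+|T|)$ further steps of the same cost.

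To cover all bandwidths without compactness, assume that the points are distinct. Let $\delta_{\min}$ be their least distance and $R=\max_i\|x_i\|$. Let $T$ be a geometric grid of ratio $e^{1/k}$ that covers

$$\Big[\frac1{kR^2},\ \frac{\ln(2k)}{\delta_{\min}^2}\Big].$$

Then $|T|=O(k\log(4kR/\delta_{\min}))$. Let $S$ be the subspace built for $T$. There are three ranges of $t$:

- **Below the interval.** Here $|Q_t(S)_{ij}|\le2t|\langle y_i,y_j\rangle|\le2/k$, so $\|Q_t(S)\|\le2n/k$.
- **Above the interval.** Here $0\preceq Q_t(S)\preceq K_t$ and $\|K_t\|\le1+n/k\le2n/k$.
- **Inside the interval.** Each entry of $Q_t(S)$ is 1-Lipschitz in $\ln t$. Comparing with the nearest grid point gives $\|Q_t(S)\|\le5n/k$.

The last paragraph of Section A now gives $\Lambda_K\le5/k$.
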